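# The Price of Pareto Backups: $n$ Simulations of Threshold UCT Take $\tilde\Theta(n^{3/2})$ Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold UCT (T-UCT) plans in constrained Markov decision processes (CMDPs) by backing up whole cost-payoff Pareto curves through a search tree. The curves grow with the tree, so $n$ simulations can take $\Theta(n^2)$ time, whereas ordinary UCT takes time linear in $n$. We ask how much of this overhead is necessary and answer up to logarithmic factors. We give an implementation that produces exactly the action distributions of T-UCT and, for a fixed horizon, needs $\tilde O(\sqrt n)$ time per simulation beyond the usual scan of the actions. We then construct a CMDP of horizon three on which, with high probability, every exact implementation performs $\Omega(n^{3/2}/\log^{5/2}n)$ arithmetic operations. The lower bound is unconditional and places no restriction on how the curves are represented.

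## 1 Introduction

**Pareto curves in tree search.** An agent in a CMDP maximizes its expected payoff subject to a bound on its expected cost. T-UCT (Kurečka et al. 2025) adapts the UCT algorithm (Kocsis and Szepesvári 2006) to this problem by keeping a Pareto curve in every node. The curves determine which actions to mix and how to divide the cost threshold among the outcomes of an action. This information is expensive. On one of their benchmarks, Kurečka et al. report 324 simulations per decision for T-UCT and 954 for the Lagrangian planner CC-POMCP (Lee et al. 2018), and they attribute the gap to backpropagation.

**What a simulation needs.** A simulation changes one path of the tree and uses only a few points of each curve on that path. Backpropagation nevertheless rewrites these curves in full. Suppose that the root has one action, and that each simulation finds a new outcome with a new payoff-to-cost ratio. The root curve then gains a vertex each time, and $n$ simulations cost $\Theta(n^2)$. Could a better data structure produce the same search at nearly the cost of UCT?

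**Limitations of previous approaches.** Convex hull MCTS (Painter, Lacerda, and Hawes 2020) uses the same backups and stops early when a curve is unchanged. This does not help in the example above. Dynamic convex hulls (Overmars and van Leeuwen 1981) have polylogarithmic update time, but do not handle the Minkowski sums at chance nodes. Eppstein (2018) evaluates any formula of planar Minkowski sums and hulls on $n$ points in $O(n\log n)$ time. His algorithm needs the whole formula in advance, while T-UCT consults the curves between any two changes. We know of no earlier subquadratic implementation of T-UCT, and of no polynomial lower bound on the cost of a simulation.

**Our contributions.** We show that the right exponent is $3/2$.

- *Cutoff T-UCT* stores curves only for small subtrees and recovers the necessary points of the others on demand. It behaves identically to T-UCT, and its time bound holds for each individual simulation (Theorem 1).
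- A matching lower bound holds for every exact program built from arithmetic operations and comparisons (Theorem 2). One CMDP is hard for all programs, and its transitions are sampled at random rather than by an adversary.
- For inputs with few bits, a polynomially faster computation of T-UCT's thresholds would give a truly subcubic algorithm for online matrix-vector multiplication (Proposition 3).

**Further related work.** Bellman backups of convex hulls go back to Barrett and Narayanan (2008). Our upper bound combines the familiar square-root trade-off between updates and queries with parametric search (Megiddo 1983). Our lower bound reads a batch of updates followed by a batch of queries as a circuit, an idea used for dynamic algebraic problems by Frandsen, Hansen, and Miltersen (2001). Counting arguments for the cost of linear forms are classical (Savage 1974), and ours uses the zero-pattern bound of Rónyai, Babai, and Ganapathy (2001). The main new ingredient is a CMDP in which T-UCT's own exploration generates a hard sequence of updates and queries.

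## 2 Preliminaries

A CMDP has finitely many states, an ordered finite set of actions in each state, a transition function $\delta$, real costs $c(s,a,t)$, real rewards $r(s,a,t)$, and an initial state $s_0$. We are also given a horizon $T$, discount factors $\gamma_c,\gamma_r\in(0,1]$, and a threshold $\Delta$.

**Curves.** For a finite set of cost-payoff pairs, $\mathit{prune}$ deletes each pair dominated by a convex combination of the others. The remaining pairs are the vertices of an increasing concave polygonal *curve*, ordered by cost. For a slope $\lambda>0$, the *score* of $(c,r)$ is $r-\lambda c$. The points of maximal score form a vertex or an edge, called the *$\lambda$-face*.

The nodes of the search tree are histories $h$. Let $N(h)$ count the simulations that reached $h$, and $N(h,a)$ those that played $a$ there. A node with no tried action has the curve $\mathcal P(h)=\mathit{prune}\{(0,0),(c,r)\}$, where $(c,r)$ is the result of a rollout under a fixed policy. The other curves satisfy

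$$\mathcal P(h)=\mathit{prune}\bigcup_{a\text{ tried}}\mathcal P(h,a),\tag{1}$$

$$\mathcal P(h,a)=\mathit{prune}\sum_t\frac{N(hat)}{N(h,a)}\Big(\mathcal P(hat)\cdot(\gamma_c,\gamma_r)+\big(c(h,a,t),r(h,a,t)\big)\Big).\tag{2}$$

The sum is a Minkowski sum and the product is coordinatewise.

**T-UCT simulations.** A simulation starts in the root with threshold $x=\Delta$. In a node $h$ it proceeds as follows.

1. *Action selection.* If $h$ has untried actions, play the first one. Otherwise translate each $\mathcal P(h,a)$ by $(-b_a,b_a)$, where the bonus is
$$b_a=C\,\alpha(h)\sqrt{\frac{\ln N(h)}{N(h,a)+1}}.$$
Here $C>0$ is a constant, and $\alpha(h)$ is the larger of the cost range and the payoff range of $\mathcal P(h)$. Prune the union of the translated curves, and label each vertex by the first action producing it. If $x$ lies strictly between the costs $c^-<c^+$ of adjacent vertices, select the second vertex with probability $(x-c^-)/(c^+-c^-)$ and the first otherwise. In all other cases select the vertex whose cost is nearest to $x$. Play the label $a$ of the selected vertex.

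2. *Transition.* The simulator returns an outcome $t$ with its cost and reward. If $hat$ is new, add it to the tree, perform a rollout, and stop. Stop also if $hat$ has depth $T$.

3. *Threshold update.* If two different actions were mixed, replace $x$ by the cost of the selected vertex. Clip $x$ to the cost range of $\mathcal P(h,a)$, and decompose the point of that cost according to (2). Let $c_t$ be the cost of the point taken from $\mathcal P(hat)$. Continue in $hat$ with threshold $c_t$, corrected by T-UCT's "surplus" or "unfeasible" rule if clipping occurred.

The counts and curves are then updated along the path. The two corrections use a constant number of arithmetic operations, given $c_t$, the extreme costs of $\mathcal P(h,a)$, the counts, and the mean immediate cost. Their form will not matter.

This description fixes some details that the original leaves open: the order of expansion, the reading of $\alpha$, and tie-breaking. A vertex has a unique decomposition in (2), and along an edge we interpolate the decompositions of its endpoints. We keep transition frequencies per node and comment on pooled frequencies below.

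**Problem statement.** We want the least work needed to carry out $n$ simulations.

**Definition 1.** An *exact implementation* is a program that outputs T-UCT's action distribution before each action is drawn. It is then told the action, the simulator's reply, and the rollout result, if any. It has no other access to the CMDP. It must be correct in every run of positive probability on every CMDP.

A program handles real numbers through $+,-,\times,\div$ and sign tests. It may load constants from a fixed countable field $\mathbb K\subset\mathbb R$ containing all numbers $C\sqrt{(\ln i)/j}$ for positive integers $i,j$. It may also toss coins. Our upper bound counts all work. Our lower bound counts only the arithmetic operations on reals, so discrete computation is free.

## 3 Cutoff T-UCT

**Overall structure.** We write (1) and (2) as a formula with *union* and *sum* gates of at most two children. Its inputs are the curves of the leaves of the search tree.

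The tried actions of a node are attached to a binary tree of union gates of height $\lceil\log_2 n\rceil$. The outcomes of an action are attached to a similar tree of sum gates. These trees are filled from left to right, and gates are created when needed. The edges of the formula carry the affine maps from (2). The factor $N(hat)$ sits on the edge of outcome $t$, and the factor $1/N(h,a)$ sits above the whole sum.

The formula has at most $n$ inputs and depth $D=O(T\log n)$. A simulation changes it along a single path. The *size* of a gate is the number of inputs below it. We store the curve of a gate as a sorted array exactly when its size is at most
$$R=\lceil T\sqrt n\,\log_2 n\rceil .$$

**Algorithm 1: Cutoff T-UCT**

```
Procedure Propagate(path)
    update the gates, sizes and affine maps along the path
    for each gate g on the path, from the bottom up:
        if size(g) <= R: compute and store the curve of g
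        else: discard the curve of g

Function Face(g, λ)
    if the curve of g is stored: return its λ-face by binary search
    else: combine the faces of the children of g

Function Locate(g, x)       // x is strictly inside the cost range of g
    I <- (0, ∞)
    run Face(g, λ) with λ symbolic, one round of comparisons at a time:
        while a comparison of this round changes sign inside I:
            μ <- median of the sign-change points inside I
            [u, v] <- Face(g, μ)
            if cost(u) <= x <= cost(v): return μ
            if cost(v) < x: I <- I ∩ (0, μ)  else: I <- I ∩ (μ, ∞)
    return any μ in I
```

**Faces.** At a sum gate, the endpoints of the children's faces are added. At a union gate, the face of larger score is kept. If the scores tie, we keep the cheapest and the most costly endpoint. Crossing an edge of the formula multiplies the slope by a known positive number. The same recursion with lexicographic comparisons gives the first and last vertex of a curve.

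**Action selection and threshold update.** T-UCT asks for points of a given cost rather than a given slope. `Locate` finds a slope whose face contains the required cost. For action selection, we apply it to a temporary union of the translated action curves. For the threshold update, we apply it to $\mathcal P(h,a)$ and then compute the matching face of $\mathcal P(hat)$.

**Theoretical analysis.** Let $A$ be the largest number of actions in a node whose actions have all been tried. The usual implementation of UCT also scans these actions. All proofs are in the Appendix.

**Theorem 1.** *Cutoff T-UCT is an exact implementation. Each of its first $n$ simulations takes time $O\big(T^2(\sqrt n+A)\log^3 n\big)$.*

There is no dependence on the number of states or outcomes. If frequencies are pooled among nodes with the same state, a backup may change all outcome weights of an action on the path. The bound then grows at most by a factor equal to the largest number of outcomes per action.

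## 4 A Hard Benchmark

We now show that the exponent in Theorem 1 is optimal.

**Idea.** Suppose that a state $z_j$ has two actions whose curves cross many times, so that action $M_{ij}\in\{0,1\}$ is better at slope $\lambda_i$. A newly observed cost below action $e$ then matters at slope $\lambda_i$ exactly when $M_{ij}=e$. A chance node above $z_1,\dots,z_k$ adds these contributions. Dividing the threshold at all $k$ slopes therefore amounts to a matrix-vector product. About $k^2$ simulations write $M$ into the tree. After that, about $k$ simulations are enough to force a new product.

**Construction.** Put
$$k=\Big\lfloor\sqrt{\tfrac{n}{100\ln n}}\Big\rfloor,\qquad \Lambda=10n,\qquad L=\Lambda^{2k+2},\qquad U=L^{2k+2}.$$
For $i\in[k]=\{1,\dots,k\}$ put
$$\lambda_i=\Lambda^{k-i},\qquad v_i=(\Lambda^{2i},\,2\Lambda^{k+i}).$$
Let $M\in\{0,1\}^{k\times k}$ be the matrix supplied by Lemma 3. Each of its columns contains both values.

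The CMDP $\mathcal C_n$ has $T=3$, $\gamma_c=\gamma_r=1$, and $\Delta=0$. Its states are $s_0$, the *columns* $z_1,\dots,z_k$, a *dial* $d$, a *probe* $p$, a sink $\bot$, and the *tokens* $\tau=(i,j,\ell)\in[k]\times[k]\times[n^3]$. We call $i$ the *type* of the token.

| State | Action | Next state | (Cost, reward) |
|---|---|---|---|
| $s_0$ | single | $d$ or $p$ with probability $\frac13$ each; each $z_j$ with probability $\frac1{3k}$ | $(0,0)$ |
| $z_j$ | $e\in\{0,1\}$ | uniform token $\tau=(i,j,\ell)$ with $M_{ij}=e$ | $(w_\tau,0)$ |
| $z_j$ | $2$ | $\bot$ | $(U,L)$ |
| $(i,j,\ell)$ | single | $\bot$ | $v_i$ |
| $d$ | $q\in[n]$ | $\bot$ | $(-L^{2i-1},\,qU)$, where $i\in[k]$, $i\equiv q \pmod k$ |
| $p$ | $i\in\{0,\dots,k\}$ | $\bot$ | $\big(L^{2i},\ \sum_{l=1}^{i}\lambda_l(L^{2l}-L^{2l-2})\big)$ |
| $p$ | $k+1$ | $\bot$ | $(U,U/2)$ |
| $\bot$ | single | $\bot$ | $(0,0)$ |

The costs $w_\tau\in(0,1)$ are algebraically independent over $\mathbb K$. Such numbers exist because $\mathbb K$ is countable.

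Each visit to the dial tries a new action, which moves the root to the next slope $\lambda_i$. The probe receives whatever part of the threshold the other outcomes leave unused. The actions of cost $U$ control exploration: they make T-UCT fill both sides of each column, and they make the probe's action distribution reveal its threshold.

**Results.**

**Theorem 2.** *Fix $C>0$. With probability $1-O(1/n)$, every exact implementation performs $\Omega(n^{3/2}/\log^{5/2}n)$ arithmetic operations during the first $n$ simulations on $\mathcal C_n$.*

The dial never runs out of untried actions, so $A\le k+2$. Cutoff T-UCT therefore handles $\mathcal C_n$ in $O(n^{3/2}\log^3n)$ time. Every state with a random transition occurs in only one node, so pooling the tree's visit counts would make no difference.

The construction uses generic reals and widely separated scales. For small integers and worst-case simulator replies, we have a reduction instead.

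**Proposition 3.** *Let $0<\varepsilon<1/2$. Suppose that a program processes $n$ simulations in time $O(n^{3/2-\varepsilon})$ on all CMDPs of horizon two with $O(\log n)$-bit integer costs and rewards, reporting each updated threshold within $1/(3n)$. Then a $k\times k$ zero-one matrix can be multiplied by $k$ zero-one vectors, presented online, in time $O(k^{3-2\varepsilon})$.*

Henzinger et al. (2015) conjectured that no such multiplication algorithm exists.

**Discussion.** By Eppstein's result, the root curve of the final tree can be computed in $O(n\log n)$ time. The additional factor of about $\sqrt n$ is thus the cost of using the curves while the tree grows.

Both theorems are asymptotic, and we make no claim about running times on the original benchmarks. Theorem 2 concerns exact action distributions. It does not cover planners that approximate the curves or that query the simulator ahead of the search.

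## 5 Conclusion and Future Work

For a fixed horizon and $A=O(\sqrt n)$, the worst-case cost of $n$ exact T-UCT simulations is $\tilde\Theta(n^{3/2})$. It is attained by stopping explicit backpropagation at subtrees with about $\sqrt n$ leaves. It remains to close the logarithmic gap, to find the best dependence on the horizon, and to determine the exponent for several cost constraints.

## A Appendix

### A.1 Proof of the Upper Bound

We use a standard fact (see Eppstein 2018, Lemma 1). The pruned union and the pruned sum of curves with $m_1$ and $m_2$ vertices have at most $m_1+m_2$ vertices, and both can be computed in time $O(m_1+m_2)$.

**Lemma 1.** *`Propagate` takes time $O(T^2\sqrt n\log^2n)$, and only $O(\sqrt n)$ gates have no stored curve.*

*Proof.* An input has at most two vertices, so a stored curve has at most $2R$. The children of a stored gate are also stored. Each of the $O(D)$ gates on the path is therefore updated in time $O(R)$.

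Gates of equal depth have disjoint sets of inputs, so at most $n/R$ of them have size above $R$. In total there are $O(Dn/R)=O(\sqrt n)$ such gates. ∎

**Lemma 2.** *Let $g$ head a formula of depth $O(D)$ with at most $G$ unstored gates, where $1\le G=O(n)$. Then `Face` takes time $O(G\log n)$. `Locate` returns a slope whose face contains a point of cost $x$, in time $O(GD\log^2n)$.*

*Proof.* `Face` visits $O(G)$ gates and performs $O(G)$ binary searches.

Its comparisons can be arranged into $O(D)$ rounds of $O(G)$ independent comparisons. First all binary searches advance together, and then the unstored gates are processed level by level. Each comparison is the sign of an affine function of $\lambda$. Testing the median halves the number of sign-change points inside $I$. After $O(\log n)$ tests, all comparisons of the round have constant sign on $I$, and the symbolic run can continue. This gives the time bound.

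Since $x$ is strictly inside the cost range, some positive slope has a face containing cost $x$. Faces move towards lower costs as the slope increases, so an unsuccessful test keeps every such slope in $I$. If the symbolic run finishes, then all slopes in $I$ have the same face. That face contains cost $x$. ∎

**Proof of Theorem 1.** Consider one step of the descent. The first and last vertex of $\mathcal P(h)$ give $\alpha(h)$ and hence the bonuses. A balanced union of the translated action curves has $O(\sqrt n+A)$ unstored gates. We compute its first and last vertex and, if $x$ lies strictly between their costs, call `Locate`. This gives the vertex or edge needed for action selection. Comparing its endpoints with the corresponding faces of the individual actions gives the labels.

For the threshold update, we compute the extreme vertices of $\mathcal P(h,a)$. If the clipped threshold is an extreme cost, then $c_t$ is the corresponding extreme cost of $\mathcal P(hat)$. Otherwise `Locate` gives a slope $\lambda$ with face $[u,v]$, and the required point is $(1-\theta)u+\theta v$ for some $\theta\in[0,1]$. Let $[u_t,v_t]$ be the face of $\mathcal P(hat)$ at slope $\lambda\gamma_c/\gamma_r$. Endpoints of faces add under Minkowski sums, so $c_t$ is the cost of $(1-\theta)u_t+\theta v_t$. The mean immediate cost is maintained as a running sum.

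Thus all distributions and thresholds agree with those of T-UCT. By Lemma 2, each of the at most $T$ steps takes time $O\big((\sqrt n+A)T\log^3n\big)$. Lemma 1 accounts for backpropagation. ∎

### A.2 Proof of the Lower Bound

Throughout, $C$ is fixed and $n$ is sufficiently large.

A *linear circuit* is a sequence of vectors in $\mathbb R^k$. It starts with the zero vector and the unit vectors. Each further vector, called a gate, is a real linear combination of two earlier ones. The circuit *computes* a matrix if every row of the matrix occurs in the sequence. We first choose $M$ so that its pattern of zeros alone forces a large circuit.

**Lemma 3.** *Let $m=\lfloor k^2/(20\log_2k)\rfloor$. For large $k$, there is $M\in\{0,1\}^{k\times k}$ with no constant column and with the following property. If $e\in\{0,1\}^k$ and a real matrix $J$ satisfies*
$$J_{ij}\ne0\iff M_{ij}=e_j,\tag{3}$$
*then no linear circuit with at most $m$ gates computes $J$.*

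*Proof.* We may assume that circuits have exactly $m$ gates. For large $k$ we have $k\le m\le k^2$. The operands of the gates and the positions of the rows can then be chosen in at most $(m+k+1)^{2m+k}\le(2k^2)^{3m}$ ways.

For each choice, the $k^2$ entries of the computed matrix are polynomials of degree at most $m$ in the $2m$ coefficients. Rónyai, Babai, and Ganapathy (2001) show that $a$ polynomials of degree at most $b$ in $\nu$ variables have at most $\binom{ab+\nu}{\nu}$ zero patterns. Here this gives
$$\binom{k^2m+2m}{2m}\le\Big(\frac{3(k^2+2)}2\Big)^{2m}\le(2k^2)^{2m}.$$
Hence at most $(2k^2)^{5m}\le k^{15m}\le2^{3k^2/4}$ patterns occur in total.

A pattern and a vector $e$ determine $M$ through (3). So at most $2^{3k^2/4+k}$ matrices lack the stated property. At most $2k\cdot2^{k^2-k}$ matrices have a constant column. Together these are fewer than $2^{k^2}$. ∎

Next we describe how T-UCT explores a column. As long as no token has been drawn twice, each token node is a leaf. A token of type $i$ then has the curve $\{(0,0),v_i\}$. For $e\in\{0,1\}$, the curve $\mathcal P(z_j,e)$ is the pruned average of these segments, each translated by $(w_\tau,0)$.

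**Lemma 4.** *As long as no token has been drawn twice, $N(z_j,e)\ge N(z_j)/3-1$ for $e\in\{0,1\}$.*

*Proof.* The first visit creates $z_j$, and the next three try its actions. Consider a later visit, and let $e$ be a less frequently played action among $0$ and $1$.

The first vertex of $\mathcal P(z_j,e)$ has cost below $1$ and payoff $0$. All vertices of all three actions have positive cost and payoff at most $L$. Action $2$ has the largest payoff, so $(U,L)$ is a vertex of $\mathcal P(z_j)$ and $\alpha(z_j)\ge U-1$.

If an action $a$ has a larger count than $e$, then
$$b_e-b_a\ge\frac{C(U-1)}{2n^{3/2}}>L.$$
After translation, the first vertex of $e$ strictly dominates every vertex of $a$, so $a$ is not played. Consequently, no count ever exceeds $\min\{N(z_j,0),N(z_j,1)\}+1$. The claim follows because the three counts sum to $N(z_j)-1$. ∎

Call the first $\lfloor n/2\rfloor$ simulations the *warm-up*. After it, form $k$ consecutive *rounds*, each with two halves of $H=\lfloor n/(4k)\rfloor\ge24k\ln n$ simulations. We say that the dial *shows* $i\in[k]$ if its last tried action is congruent to $i$ modulo $k$.

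**Lemma 5.** *With probability $1-O(1/n)$, all of the following hold.*

*(a) No token is drawn twice, in descents or rollouts.*

*(b) After the warm-up, each column has a leaf of every type, all probe actions have been tried, and some dial action has been tried.*

*(c) Each column receives a new token leaf in the first half of each round.*

*(d) For each $i$, the second half of each round contains a visit to the probe while the dial shows $i$.*

*Proof.* (a) A simulation draws at most one token, uniformly from at least $n^3$ candidates. A repetition therefore has probability at most $1/n$.

(b) The outcomes at the root are independent. By Chernoff's bound, except with probability $e^{-\Omega(\sqrt n)}$, the warm-up visits each column at least $n/(7k)$ times and each of $d,p$ at least $n/7$ times. If (a) also holds, Lemma 4 shows that actions $0$ and $1$ of each column are each played at least $n/(25k)$ times.

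Draw the outcomes of each such action in advance, as an independent sequence. An admissible type is missing from the first $\lceil n/(25k)\rceil$ outcomes with probability at most $\exp(-n/(25k^2))\le n^{-4}$. There are $k^2\le n$ pairs of a column and a type.

(c) The proof of Lemma 4 gives more than its statement: action $2$ is played only when its count is at most those of actions $0$ and $1$. We also need that it does not fill a long stretch of visits.

Consider a visit after the warm-up, and assume (b) and that no token has been repeated so far. Then $b_0,b_1=o(U)$, since both counts are at least $n/(25k)$ and $\alpha(z_j)\le U$. By Lemma 6 below, whose proof uses only these two assumptions, the column receives a threshold $x\in(0,L)$.

If $b_2\le U/4$, the translated vertex of action $2$ has cost at least $3U/4$. All other translated vertices have costs in $[-o(U),0)$, because their original costs are below $L$ and $b_0,b_1\ge C(U-1)/\sqrt n>L$. Thus action $2$ has probability $o(1)$. On the other hand, $b_2>U/4$ implies $N(z_j,2)+1<16C^2\ln n$. We now rule this out after the warm-up, with high probability.

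For this purpose, apply the argument for (b) to the first $\lfloor n/4\rfloor$ simulations. It shows that, with probability $1-O(1/n)$, statement (b) already holds then and actions $0,1$ have counts at least $n/(50k)$. The rest of the warm-up visits each column at least $n/(14k)$ times, except with probability $e^{-\Omega(\sqrt n)}$.

At any of these visits with $N(z_j,2)<16C^2\ln n$, action $2$ has the largest bonus and the largest payoff, so it labels the last vertex. If that vertex has cost at most $x$, action $2$ is played. Otherwise the preceding vertex has cost at most $L-C(U-1)/\sqrt n$ and at least $-U$. In either case action $2$ has probability at least $C/(3\sqrt n)$. More precisely, each column has at most $n/k$ visits, except with probability $e^{-\Omega(\sqrt n)}$. Using this bound on the counts in place of $n$, the probability is at least $\frac C3\sqrt{k/n}$.

A binomial variable with $\lceil n/(14k)\rceil$ trials and this success probability has mean $\Omega(n^{1/4})$. So, except with probability $e^{-\Omega(n^{1/4})}$, every column has $N(z_j,2)\ge16C^2\ln n$ by the end of the warm-up.

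From then on, each simulation adds a token to a given column with conditional probability at least $1/(4k)$. A given half-round fails to do so with probability at most $e^{-H/(4k)}\le n^{-6}$. Take a union bound over columns and rounds.

(d) Except with probability $e^{-\Omega(H)}$, a half-round contains more than $H/4$ dial visits. Consider the gaps following its first $\lfloor H/4\rfloor$ dial visits. Each gap contains a probe visit with probability $1/2$, independently of the others. The dial advances at every visit, so it shows a given $i$ in at least $5\ln n$ of these gaps. All of them lack a probe visit with probability at most $2^{-5\ln n}<n^{-3}$. Take a union bound over $i$ and the rounds. ∎

The next lemma is deterministic and does not depend on Lemma 5. It identifies the thresholds passed down from the root.

**Lemma 6.** *Suppose that no token has been repeated, each column has a leaf of every type, all probe actions have been tried, and the dial shows $i$. Let $u_{ij}$ be the mean of*
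$$w_\tau+\Lambda^{2\,\mathrm{type}(\tau)}\,\mathbf 1[\mathrm{type}(\tau)\le i]$$
*over the leaves $\tau$ below action $M_{ij}$ of $z_j$. A simulation entering $z_j$ receives the threshold $u_{ij}\in(0,L)$. A simulation entering $p$ receives the threshold*
$$y=\frac{N(d)L^{2i-1}-\sum_jN(z_j)\,u_{ij}}{N(p)}\in(L^{2i-2},L^{2i}).\tag{4}$$

*Proof.* We compute the $\lambda_i$-face of every child of the root.

The score of $v_l$ is $\Lambda^k(2\Lambda^l-\Lambda^{2l-i})$. It is negative for $l>i$, equals $\Lambda^{k+i}$ for $l=i$, and lies in $(0,2\Lambda^{k+i-1})$ for $l<i$. In column $j$, the leaves of type $i$ are below action $M_{ij}$. This action therefore has score at least
$$\Lambda^{k+i}/n-\lambda_i\ge9\Lambda^{k+i-1}.$$
Action $1-M_{ij}$ has score below $2\Lambda^{k+i-1}$, and action $2$ has negative score. So the face of the column is a single vertex, of cost $u_{ij}\in(0,2\Lambda^{2k})$.

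The face of the dial is the vertex of its last tried action, of cost $-L^{2i-1}$. Indeed, this action leads in payoff by at least $U$, which exceeds $\lambda_i$ times any difference of the dial's costs.

The edges of the probe have slopes $\lambda_1>\dots>\lambda_k=1$, followed by one slope in $(0,1)$. Its face is the edge from cost $L^{2i-2}$ to cost $L^{2i}$.

The $\lambda_i$-face of the root is thus an edge along which only the probe's point varies. Its total cost is zero when the probe's cost is $y$. Since $0<\sum_jN(z_j)u_{ij}<2n\Lambda^{2k}<L/2$, we have
$$L^{2i-2}<\frac{L^{2i-1}}{2n}<y<nL^{2i-1}<L^{2i}.$$
Hence cost zero lies inside that edge. The root has one action and threshold zero, so this is the decomposition used by the threshold update. ∎

Under the assumptions of Lemma 6, call a probe visit *informative* if the pruned union of the translated curves has a vertex of cost above $y$.

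**Lemma 7.** *At an informative visit, action $k+1$ has probability $(y-c^-)/(c^+-c^-)$, where $c^-<c^+$ depend only on the counts at the probe. At most $16C^2(k+2)\ln n$ visits are not informative.*

*Proof.* We have $\alpha(p)=U-1$, so every bonus is at least $C(U-1)/\sqrt n>L^{2k}$. After translation, actions $0,\dots,k$ have negative costs. A vertex of cost above $y$ must therefore belong to action $k+1$, and T-UCT mixes it with the preceding vertex. Neither vertex depends on the token costs.

At a visit that is not informative, T-UCT plays the action $a$ of the last vertex, which has the largest translated payoff. If $a=k+1$, then $U-b_a\le y$. If $a\le k$, its translated payoff is at least $U/2$, while its original payoff is below $U/4$. In both cases $b_a\ge U/4$, so $N(p,a)+1\le16C^2\ln n$. This can happen at most $16C^2\ln n$ times for each action. ∎

We can now extract one circuit from every round.

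**Proof of Theorem 2.** Fix a run satisfying (a)–(d) of Lemma 5, an exact implementation, and its coin tosses. Consider one round.

For each $j$, choose a token leaf added to column $j$ in the first half. Denote its cost by $w_j$ and the action above it by $e_j$. For each $i$, choose a probe visit in the second half while the dial shows $i$. Let $f$ be the number of chosen visits that are not informative. For each remaining $i$, let $\sigma_i$ be the probability of action $k+1$ at the chosen visit.

Regard $w_1,\dots,w_k$ as variables, keeping everything else in the run fixed. By (4) and Lemma 7, the probability prescribed by T-UCT is affine in these variables, and
$$\frac{\partial\sigma_i}{\partial w_j}=-\frac{N(z_j)\,\mathbf 1[M_{ij}=e_j]}{(c^+-c^-)\,N(p)\,N(z_j,e_j)},\tag{5}$$
with all quantities taken at the time of that visit.

Along the executed instructions, every real value of the program is a rational function of $w_1,\dots,w_k$. Its coefficients lie in the field generated by $\mathbb K$ and the other token costs. By algebraic independence, a tested function is either identically zero or nonzero at the actual costs. All divisors are nonzero there.

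Consequently, after a sufficiently small perturbation of $w_1,\dots,w_k$, the same sequence of states and actions makes the program execute the same instructions. By continuity of its outputs, every drawn action still has positive probability. We obtain a valid run on the perturbed CMDP, to which Lemmas 6 and 7 still apply. Since the program is exact, its output $\sigma_i$ has the gradient (5).

Now take the gradient of every value of the program at the actual costs.

- Values obtained before the round have gradient zero, because by (a) the chosen tokens had not yet been drawn.
- Reading $w_j$ gives the $j$th unit vector. Constants and all other inputs have gradient zero.
- The gradient of the result of an arithmetic operation is a linear combination of the gradients of its two operands.

If the program performs $W$ arithmetic operations in the round, a linear circuit with $W$ gates therefore produces all the rows (5). These rows have the zero pattern (3). Each of the $f$ missing rows can be supplied, with the pattern required by (3), using at most $k$ further gates. Lemma 3 gives $W+kf>m$.

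Summing over the $k$ rounds and using Lemma 7, the program performs at least
$$km-16C^2k(k+2)\ln n=\Omega\!\left(\frac{k^3}{\log k}\right)=\Omega\!\left(\frac{n^{3/2}}{\log^{5/2}n}\right)$$
arithmetic operations. ∎

### A.3 Proof of Proposition 3

Given $M\in\{0,1\}^{k\times k}$, put $n=10k^2$, $L=n+2$, and $\lambda_i=20k-8i$. Let $\Delta=0$ and $\gamma_c=\gamma_r=1$. The root has one action, and we choose its outcomes online. They are of three kinds.

- *Column* $z_j$ has $k$ deterministic actions. Action $i$ has cost $c=4i+M_{ij}$ and reward $20kc-c^2$. At slope $\lambda_i$, the score of an action of cost $c$ is $16i^2-(c-4i)^2$, so action $i$ is the unique maximizer.
- The *probe* $p$ has deterministic actions of costs $0,L,\dots,kL$. Their rewards start at zero and make the $i$th edge of the curve have slope $\lambda_i$.
- A *fresh state* is entered once, at an integer cost of our choice, and has rollout $(0,0)$. Let $S$ be the sum of these entry costs so far.

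All other costs and rewards are zero. The resulting run has positive probability in the CMDP whose root transition is uniform over the states used.

First visit each column $k+1$ times and the probe $k+2$ times, so that all their actions are tried. To *read row $i$*, use one fresh state to set
$$S=-4i\sum_jN(z_j)-N(p)(iL-1),$$
and then visit the probe. On the $\lambda_i$-face of the root only the probe's point varies, and the total cost is zero when its cost is
$$y=iL-1-\frac1{N(p)}\sum_jM_{ij}N(z_j).$$
This value lies in $((i-1)L,iL)$, so it is the threshold passed to the probe. Knowing it within $1/(3n)$ determines the integer $\sum_jM_{ij}N(z_j)$.

Read all rows once. When a vector $v$ arrives, visit each column with $v_j=1$ once and read all rows again. The differences from the previous readings form $Mv$.

The whole process uses at most $10k^2$ simulations and integers of $O(\log k)$ bits. Its running time is $O(n^{3/2-\varepsilon})=O(k^{3-2\varepsilon})$. ∎
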